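# Batch List-Decodable Linear Regression in Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memory is needed for list-decodable linear regression from batches. In this problem, an $\alpha$-fraction of the batches consist of $n$ i.i.d. samples from a linear model in $\mathbb R^d$, and the others come from an arbitrary distribution. One seeks a short list that contains a good estimate of the regressor. [DKKLP25] showed that, for every constant $\delta>0$, batches of size $O_\delta(\alpha^{-\delta})$ suffice in polynomial time. Their algorithm works with moment tensors of order $\Theta(1/\delta)$ and occupies $d^{\Theta(1/\delta)}$ words.

We obtain the same batch size, list size and error, up to factors depending on $\delta$, with a one-pass polynomial-time algorithm that stores $O(1)$ batches and $\tilde O(1/\alpha)$ vectors. For small batches, this is essentially the space needed to write down the answer. In place of Sum-of-Squares certificates, we assume that quadratic forms of the covariates have bounded variance. This holds for strongly logconcave distributions and for product distributions with bounded fourth moments. The method also gives list-decodable Gaussian mean estimation with error $O_\delta(\alpha^{-\delta})$ in memory linear in $d$. The main tool is a constant-round outlier filter for high-order tensors. The filter is never stored: each of its entries is recomputed from new data whenever it is needed.

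## 1 Introduction

A service that learns from its users typically hears from a very large number of them, one after another. Each user contributes a few samples, and most users may be unreliable. New data is plentiful in this situation, but the learner can keep little of it. We study linear regression under these constraints, using the streaming form of the model of [DJKS23, DKKLP25].

**Definition 1.1 (Streaming List-Decodable Linear Regression using Batches).** Let $\mathcal D_{\beta^*}$ be the law of $(X,y)\in\mathbb R^{d+1}$, where $y=\langle\beta^*,X\rangle+\xi$ and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$. Batches of size $n$ arrive independently from $\alpha\mathcal D_{\beta^*}^{\otimes n}+(1-\alpha)\mathcal O$, where $\mathcal O$ is an arbitrary distribution on batches. Batches from the first component are called *clean*. The algorithm sees each batch once. It must output $O(1/\alpha)$ vectors, one of which is close to $\beta^*$.

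For $n=1$, the algorithms of [KKK19, RY20] take time $d^{\mathrm{poly}(1/\alpha)}$, and Statistical Query algorithms cannot do qualitatively better [DKPPS21]. Das, Jain, Kong and Sen [DJKS23] showed that polynomial time is possible once $n\ge\tilde\Omega(1/\alpha)$. Their algorithm keeps $\Omega(d)$ batches, and hence $\Omega(d^2)$ numbers.

Diakonikolas, Kane, Karmalkar, Liu and Pittas [DKKLP25] lowered the batch size to $O_k(\alpha^{-6/k})$ for every $k$, with error $O_k(\sigma\alpha^{-3/k}/\sqrt n)$. They solve Sum-of-Squares (SoS) programs for the moments of order $2k$ of a stored dataset, which takes $d^{\Theta(k)}$ memory.

Smaller batches are therefore paid for in both time and space. Only the cost in time has an apparent reason, since a sample of fixed polynomial size determines the answer if one is willing to search exhaustively. This raises the following question:

> *Can a polynomial-time algorithm work with batches of size $\alpha^{-\delta}$ using memory whose exponent does not grow as $\delta\to0$? Can the memory be linear in $d$?*

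We show that linear memory is enough, even in a single pass.

### 1.1 Our Results

We use the following conditions on the clean covariates.

**Assumption 1.2.** For some $K\ge1$:

1. $\mathbf E[XX^\top]=I$.
2. $\mathbf E[\langle u,X\rangle^4]\le K\|u\|^4$ for all $u\in\mathbb R^d$.
3. $\mathbf{Var}[X^\top BX]\le K\|B\|_F^2$ for all symmetric matrices $B$.

Items 1 and 2 are also assumed in [DKKLP25]. Item 3 replaces their assumption that moments of order $\Theta(k)$ are SoS-certifiably bounded. A Poincaré inequality with constant $C_P$ gives $\mathbf{Var}[X^\top BX]\le 4C_P\mathbf E\|BX\|^2=4C_P\|B\|_F^2$. Thus Item 3 covers Gaussians and strongly logconcave distributions. It also holds when the coordinates are independent and centered with bounded fourth moments, even if no higher moment exists.

Throughout, $\ell=\lceil\log_2(2+R\sqrt n/\sigma)\rceil$.

**Theorem 1.3 (Main Algorithmic Result).** Let $\alpha\in(0,1/2)$, $\sigma,R>0$, $k\in\mathbb Z_+$ and $\|\beta^*\|\le R$. Suppose that Assumption 1.2 holds and $n\gg Kk^6\alpha^{-6/k}$. There is a one-pass algorithm that, given $\alpha,\sigma,R,k$, uses
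$$O\big(dn+(d/\alpha)\log\ell\big)$$
words of memory. Its running time and number of batches are at most $(2d)^{O(k^2\log 2k)}\,\mathrm{poly}(n,1/\alpha,\ell)$. With probability at least $0.9$, it outputs $O(1/\alpha)$ vectors, one of which satisfies
$$\|\hat\beta-\beta^*\|=O\big(k^3\sigma\alpha^{-3/k}/\sqrt n\big).$$

One batch occupies $\Theta(dn)$ words and the output occupies $\Theta(d/\alpha)$ words. Up to the doubly logarithmic factor $\log\ell$, the algorithm needs no more than this. The powers of $\alpha$ in the batch size and the error are those of [DKKLP25]. To our knowledge, no earlier polynomial-time algorithm for batch size $\alpha^{-\delta}$ used memory $d^{C}$ with $C$ independent of $\delta$.

Without Item 3, we lose an arbitrarily small power of $d$.

**Theorem 1.4 (Fourth Moments Only).** Suppose that only Items 1 and 2 of Assumption 1.2 hold. Let $t\in[d]$ and $n\gg Kk^6\alpha^{-6/k}d^{3/t}$. Then the conclusion of Theorem 1.3 holds with error $O(k^3\sigma\alpha^{-3/k}d^{3/(2t)}/\sqrt n)$, with time and number of batches $(2d)^{O(kt\log 2t)}\,\mathrm{poly}(n,1/\alpha,\ell)$, and with $O(ktd)$ additional words.

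This theorem covers every covariate distribution allowed in [DKKLP25]. For constant $\delta$, it reaches batch size $O_\delta(\alpha^{-\delta})$ in polynomial time when $\alpha\le d^{-\Omega(1)}$. Taking $t=\lceil\log_2d\rceil$, it reaches that batch size in quasi-polynomial time for every $\alpha$.

Our approach also applies to list-decodable mean estimation, the subroutine behind [DKKLP25]. The algorithms of [KS17, DKS18] for error $\alpha^{-O(1/k)}$ use $d^{\Omega(k)}$ memory.

**Corollary 1.5 (Gaussian Mean Estimation).** Let $k\ge3$ and $\|\mu\|\le R$. Consider an i.i.d. stream from $\alpha\mathcal N(\mu,I)+(1-\alpha)\mathcal O$, and set $n=\sigma=1$ in the definition of $\ell$. With probability $0.9$, one can find $O(1/\alpha)$ vectors, one of them within $O(k^3\alpha^{-3/k})$ of $\mu$. This takes one pass, time $(2d)^{O(k^2\log2k)}\mathrm{poly}(1/\alpha,\ell)$, and $O((d/\alpha)(k^3+\log\ell))$ words.

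These results have three limitations.

- The exponent of $d$ in the time and the number of batches is $O(k^2\log 2k)$, compared with $O(k)$ in [DKKLP25].
- The outlier distribution may depend on $\beta^*$ and on the algorithm, but it must remain the same along the stream.
- We do not know whether Item 3 can be dropped from Theorem 1.3 at no cost.

### 1.2 Technical Overview

**Prior Techniques.** The streaming estimators of [DKPP22] handle a small fraction of outliers. They filter for polylogarithmically many rounds and store each filter as a few vectors in $\mathbb R^d$. For moments of order $k$, one such vector already has $d^k$ coordinates. The implicit tensor methods of [LL22, DK24] use the low rank of the moments of a mixture, and arbitrary outliers destroy that structure.

**Filters That Are Never Stored.** Given a current estimate $c$, we turn each batch into $k$ vectors $z_1,\dots,z_k$, called *views*. The views of a clean batch are independent and have covariance at most $I$. Their common mean $\nu$ is nearly a multiple of $\beta^*-c$. We filter the tensor $\Phi=z_1\otimes\cdots\otimes z_k$, which has dimension $D=d^k$.

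Any one entry of $\mathbf E[\Phi\Phi^\top]$ can be estimated from new batches. After rounding to a randomly shifted grid, the estimate is the same every time. So the stream gives read access to a fixed $D\times D$ matrix, and we store only the shift.

Reading the matrix of round $j$ requires running the filter of round $j-1$ on many new batches, so the time is exponential in the number of rounds. We show that $t$ rounds bring the second moment within a factor $D^{1/t}$ of the ideal bound. For constant $t$, the time is polynomial.

**From a Filter to a Direction.** Clean batches contribute about $\alpha\|\nu\|^{2k}$ to the second moment of $\Phi$. If $\|\nu\|^2$ is well above $k\alpha^{-1/k}d^{1/t}$, the filter is therefore forced to remove clean batches. The quadratic form that removes them must carry information about $\nu$. To extract it, we substitute the views of one batch into the form, one at a time. A supermartingale argument shows that, with probability $\Omega(\alpha)$, some intermediate $d\times d$ matrix is correlated with $\nu\nu^\top$.

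**Removing the Dependence on the Dimension.** Eliminating the factor $d^{1/t}$ directly would take $\log d$ rounds. Instead, we first filter the centered features $\bigotimes_j(1,z_jz_j^\top-I)$. Under Item 3, clean batches survive this filter. The mean of the filtered features then has norm at most a small power of $d$. It therefore has few significant directions, and a positivity argument shows that they capture most of $\nu$.

This reduces the dimension from $d$ to $\sqrt d$. After $O(\log 2k)$ reductions, either the dimension is too small to matter, or the tensors fit in $O(d)$ words.

**Refinement with One Stored Batch.** The direction we find is only weakly correlated with $\nu$, and only with small probability. We store one batch, guess that it is clean, and use separate parts of it to decide which directions to follow. One guess halves the error with probability $\Omega(\alpha)$. A population of about $1/\alpha$ estimates can then be refined repeatedly without growing, so no pruning step is needed.

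### 1.3 Related Work

**List-Decodable Learning and Batches.** Efficient list-decodable estimation began with [CSV17], and higher moments were brought to it in [KS17, DKS18]. The closest work to ours is [DKKLP25], from which we take the scheme of repeatedly halving the error. We also borrow the following ideas.

- Products of independent views are standard in learning mixtures [AHK12, KSSKO20].
- [DKS18] lowers the degree of a polynomial by substituting data points into it.
- [DJKS23, JSKDO24] use held-out samples of one batch to select an estimate for its source.
- Our choice of a starting point is a median-of-means tournament [LM20], similar to the cross-candidate test of [DKKLP25].

**Computation with Limited Memory.** Streaming algorithms for high-dimensional robust estimation were introduced in [DKPP22]. Tradeoffs between memory and sample size for related tasks are studied in [Mem26]. Scoring outliers by matrix exponentials or powers comes from [DHL19, JLT20, DKKLT22].

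Randomly shifted rounding was used to save space in [SZ99] and to make statistical queries reproducible in [ILPS22]. We compute matrix powers by Savitch's recursion [Sav70]. Our tradeoff between rounds and approximation resembles that of local packing algorithms [KMW06], and its recursive evaluation resembles [PR07].

**Organization.** Section 2 introduces recomputable functions. Sections 3.1 and 3.2 give the two subroutines, and Section 3.3 proves Theorems 1.3 and 1.4. The appendices prove the lemmas and Corollary 1.5.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. The relation $a\gg b$ means $a\ge Cb$ for a sufficiently large absolute constant $C$. For measures, $P\ge\alpha Q$ means that $P-\alpha Q$ is nonnegative.

As in the main body of [DKPP22], arithmetic on reals is exact. A word holds one real number, index or counter, and we never encode several numbers in one word. A routine that exceeds its stated time or memory, or meets an undefined operation, stops and returns an arbitrary output.

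**Streaming Preliminaries.** Fix a stream of i.i.d. items from a distribution $P$.

**Definition 2.1 (Recomputable Function).** A real-valued function $F$ is *recomputable* if there is a randomized procedure that, on every input $x$, returns exactly $F(x)$ with probability at least $2/3$. The procedure may use stored parameters and new stream items. A matrix is recomputable if the map from indices to entries is.

**Fact 2.2 (Simulation).** Suppose that an algorithm makes at most $N$ calls to a recomputable function. Answer each call by the majority of $O(\log(2N/\gamma))$ runs of the procedure. Then, conditionally on the algorithm's own items and coins, all answers are correct with probability at least $1-\gamma$.

This follows from the Chernoff and union bounds. A streaming majority vote takes $O(1)$ words, and the runs reuse the same workspace. So when we compose procedures, memories add, and times multiply up to a logarithmic factor.

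**Fact 2.3 (Shifted Rounding; cf. [SZ99, ILPS22]).** Let $f_1,\dots,f_N$ be recomputable functions with values in $[-V,V]$, where $V\ge1$, and let $\epsilon,\gamma\in(0,1)$. Draw $\theta$ uniformly from $[0,\epsilon)$. Let $\tilde f_i$ be $\mathbf E_P[f_i]$ rounded down to the grid $\theta+\epsilon\mathbb Z$. With probability at least $1-\gamma$ over $\theta$, the map $i\mapsto\tilde f_i$ is recomputable by evaluating $f_i$ on $O((VN/(\epsilon\gamma))^2)$ new items, one at a time.

*Proof.* With probability at least $1-\gamma$, every $\mathbf E_P[f_i]$ is farther than $\epsilon\gamma/(2N)$ from the grid. By Chebyshev's inequality, the empirical mean has error at most $\epsilon\gamma/(2N)$ with probability $0.9$. It then rounds to $\tilde f_i$. The evaluations of $f_i$ are handled by Fact 2.2. ∎

## 3 Linear-Memory Algorithm for List-Decodable Linear Regression with Batches

The algorithm has two subroutines. **Direction** proposes a direction in which to move the current estimate. **Refine** checks such proposals against a stored batch and halves the error. We use the parameters
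$$h=6\sqrt k\,\alpha^{-1/(2k)},\qquad H=\begin{cases}(200h)^2&\text{in Case (i), for Theorem 1.3,}\\ (200h)^2d^{1/(2t)}&\text{in Case (ii), for Theorem 1.4.}\end{cases}$$

### 3.1 Single Iteration: Finding a Correlated Direction

**Definition 3.1 (View Stream).** A *view stream with mean $\nu$* consists of i.i.d. items $(z_1,\dots,z_k)\in(\mathbb R^d)^k$ from a distribution $P\ge\alpha G^{\otimes k}$, where $G$ has mean $\nu$ and covariance at most $I$. For $L\ge1$, we call $G$ and the stream *$L$-regular* if
$$\mathbf E_{z\sim G}\big[\langle zz^\top-I,B\rangle^2\big]\le L\|B\|_F^2\quad\text{for all }B\in\mathbb R^{d\times d}.$$

If $W$ has orthonormal rows, then applying $W$ to every view gives a view stream with mean $W\nu$. This operation preserves $L$-regularity.

**Proposition 3.2.** Consider a view stream with $\|\nu\|\ge H$. In Case (i), assume that it is $L$-regular for $L=(444H^2)^2$. There is an algorithm **Direction** that outputs a unit vector $u$ such that $\langle u,\nu\rangle\ge1/8$ with probability $\Omega(\alpha/k^2)$. It uses

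- time $(2d)^{O(k^2\log2k)}$ and $O(k^2d)$ words in Case (i);
- time $(2d)^{O(kt\log2t)}$ and $O(ktd)$ words in Case (ii).

The main ingredient is the following filter, which makes no assumption on the stream. In its time bounds, reading an item and evaluating a coordinate of $\Phi$ each count as one step.

**Lemma 3.3 (Recomputable Filter).** Let $\Phi$ map stream items to $\mathbb R^D$, and let $\kappa\ge1$ and $t\in\mathbb Z_+$. With probability at least $0.9$, a preprocessing step determines a recomputable function $w$ with values in $[0,1]$ and a recomputable matrix $A\succeq0$ with $\mathrm{tr}A\le1$, such that:

- **(a)** $1-w(x)\le\Phi(x)^\top A\Phi(x)/\kappa$ for every $x$;
- **(b)** $\mathbf E_P[w\,\Phi\Phi^\top]\preceq7\kappa D^{1/t}I$;
- **(c)** $w(x)\|\Phi(x)\|^2\le2t\kappa D$ for every $x$.

Preprocessing and each recomputation take time $(2\kappa D)^{O(t\log2t)}$. They store $O(t)$ items and $O(t\log2t)$ further words. Alternatively, with $O(tD^2)$ further words, the time is $\mathrm{poly}(2t\kappa D)$.

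We use the filter in two ways. In the first, $\kappa$ is so small that clean items must be removed, and we extract a direction from $A$.

**Lemma 3.4 (Rounding the Filter).** Let $t\in\mathbb Z_+$, and consider a view stream with $\|\nu\|\ge10h\,d^{1/(2t)}$. One can output a unit vector $u$ such that $\langle u,\nu\rangle\ge1/8$ with probability at least $\alpha/(100k)$. This takes time $(2d)^{O(kt\log2t)}$ and $O(ktd+t\log2t)$ words. Alternatively, with $O(td^{2k})$ further words, the time is $\mathrm{poly}(t(2d)^k)$.

In the second, $\kappa$ is large enough that clean items survive, and we extract a subspace from the filtered mean.

**Lemma 3.5 (Dimension Reduction).** Consider an $L$-regular view stream in dimension $d>d_*:=(128L)^{8k}$. With probability at least $0.7$, one can determine a recomputable matrix $W$ with at most $\sqrt d$ orthonormal rows such that $\|W\nu\|\ge\|\nu\|-h$. Determining $W$, or recomputing one of its entries, takes time $d^{O(k^2\log2k)}$ and $O(k^2d)$ words.

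Lemma 3.3 is proved in Appendix A, and Lemmas 3.4 and 3.5 in Appendix B.

*Proof of Proposition 3.2.* Case (ii) follows directly from Lemma 3.4.

In Case (i), apply Lemma 3.5 repeatedly, each time to the projected stream. Stop when the dimension is at most $d_*$, or after $q=\lceil\log_24k\rceil$ applications. Every matrix after the first has at most $d^{3/4}$ entries, so we write it down. Only the first matrix is recomputed, whenever a new item has to be projected. By Fact 2.2, this multiplies the total time once by $d^{O(k^2\log2k)}$ and adds $O(k^2d)$ words.

Each application, including writing down its matrix, succeeds with probability at least $1/2$. So all of them succeed with probability at least $2^{-q}\ge1/(8k)$. Let $W$ be the product of the matrices, and let $d'$ be the final dimension. Since $q\le h$,
$$\|W\nu\|\ge H-qh\ge H/2.$$

There are two possibilities.

- **$d'\le d_*$.** Apply Lemma 3.4 to the projected stream with $t=32k$. Its hypothesis holds because
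$$10h\,(d')^{1/(2t)}\le10h(128L)^{1/8}\le90h\sqrt H\le H/2.$$
- **$d_*<d'\le d^{1/(4k)}$.** Apply the second form of Lemma 3.4 with $t=\lceil\log_2d'\rceil$. Its hypothesis holds because $10\sqrt2\,h\le H/2$. The further memory is $O(t\sqrt d)=O(d)$ words.

In both cases, with probability $\Omega(\alpha/k)$ we obtain a unit vector $u'$ with $\langle u',W\nu\rangle\ge1/8$. We output $u=W^\top u'$. ∎

### 3.2 Refinement Routine

Split every batch into $J=\lceil CH^3\rceil$ *blocks* of $b=\lfloor n/J\rfloor$ samples, where $C$ is a large absolute constant. The hypothesis of either theorem says that $n\gg KH^6$, so we may assume $b\ge10^5KH^3$. Define
$$r_{\min}=6H\sigma/\sqrt b=O(H^{5/2}\sigma/\sqrt n).$$
Call a multiset of vectors *$r$-good* if at least an $\alpha/4$ fraction of its members lie within distance $r$ of $\beta^*$.

**Proposition 3.6 (Refinement Lemma).** Let $r\ge r_{\min}$, and let $\mathcal L$ be $r$-good. There is an algorithm **Refine**$(\mathcal L,r)$ whose output lies within $r/2$ of $\beta^*$ with probability at least $\alpha/2$. It calls **Direction** $\mathrm{poly}(n,1/\alpha)$ times, supplying each item from one batch in time $O(dn)$. Apart from these calls, it uses time $\mathrm{poly}(d,n,1/\alpha)$ and $O(dn)$ words, plus a copy of $O(1/\alpha)$ members of $\mathcal L$.

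The proof uses the regression model only through the next lemma, which is proved in Appendix C. A block *prefers* $c$ to $c'$ if its squared loss at $c$ is strictly smaller than at $c'$.

**Lemma 3.7 (Clean Blocks).** Let $r\ge r_{\min}$.

- **(a)** For every $c\in\mathbb R^d$, there is a randomized map, computable in time $O(bd)$, that sends a block to a vector called its *view at $(c,r)$*. If $\|\beta^*-c\|\le5r$, the view of a clean block has covariance at most $I$, and its mean $\nu$ satisfies
$$\big\|\nu-4H(\beta^*-c)/r\big\|\le1/32.\tag{1}$$
Under Item 3 of Assumption 1.2, its law is also $(444H^2)^2$-regular.
- **(b)** If $\|c-\beta^*\|\le r$ and $\|c'-\beta^*\|\ge3r$, then a clean block prefers $c$ to $c'$ with probability at least $3/4$.

*Proof of Proposition 3.6.* Let $\epsilon=r/(128H)$ and $N_1=\lceil25r^2/\epsilon^2\rceil=O(H^2)$. Let $N_2=\Theta(k^2\alpha^{-1}\log N_1)$, with a large enough constant. The routine is as follows.

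1. Store the next batch $B_0$. Draw $\lceil12/\alpha\rceil$ members of $\mathcal L$ independently and uniformly.
2. Take $\Theta(\log(1/\alpha))$ blocks of $B_0$. Say that $c$ *beats* $c'$ if more than half of these blocks prefer $c$ to $c'$. Choose a drawn member $c$ that beats every drawn member at distance more than $4r$ from it.
3. Repeat $N_1$ times:
   - Compute the views at $(c,r)$ of $\Theta(\log(N_1N_2))$ unused blocks of $B_0$.
   - Run **Direction** $N_2$ times. Its items are the views at $(c,r)$ of the first $k$ blocks of new batches.
   - As each output $u$ is produced, estimate $\langle u,\nu\rangle$ by the median of means of the views of $B_0$ along $u$. Remember the first $u$ whose estimate is at least $3/32$.
   - If there is such a $u$, replace $c$ by $c+\epsilon u$.
4. Return $c$.

Since $\ln(1/\alpha)\le k\alpha^{-1/k}\le H$, we have $\log(N_1N_2)=O(H)$. So the routine uses $O(H^3)$ blocks of $B_0$, which is at most $J$ for large $C$. The resource bounds follow from $H^2\le n$.

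Condition on $B_0$ being clean, which has probability $\alpha$. Except with probability $e^{-3}<0.05$, Step 1 draws some $c^*$ within $r$ of $\beta^*$. By Lemma 3.7(b) and the Chernoff and union bounds, with probability $0.99$ this $c^*$ beats every drawn member at distance more than $4r$ from it. Then Step 2 has a valid choice. Two vectors cannot beat each other, so every valid choice lies within $4r$ of $c^*$, and hence within $5r$ of $\beta^*$.

Consider an iteration of Step 3 that starts with $e=\beta^*-c$ of norm at most $5r$. The unused blocks of $B_0$ are independent of $c$ and of the proposed directions, and their views have covariance at most $I$. So all $N_2$ estimates have error at most $1/32$, except with probability $0.01/N_1$.

An accepted $u$ then has $\langle u,\nu\rangle\ge1/16$. By (1), $\langle u,e\rangle\ge\epsilon$, and therefore
$$\|e-\epsilon u\|^2\le\|e\|^2-\epsilon^2.$$
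If moreover $\|e\|>r/2$, then (1) gives $\|\nu\|\ge H$. By Proposition 3.2, some proposal has $\langle u,\nu\rangle\ge1/8$, except with probability $0.01/N_1$. Its estimate is at least $3/32$, so a move is made.

Thus, with conditional probability at least $0.9$, the quantity $\|e\|^2$ never increases, and it drops by at least $\epsilon^2$ in each iteration in which $\|e\|>r/2$. It starts at no more than $25r^2\le N_1\epsilon^2$. So the returned vector has $\|e\|\le r/2$. ∎

### 3.3 Putting Things Together

> **Algorithm 1: Streaming-Batch-List-Decode**
>
> **Input:** a stream of batches, and $\alpha,\sigma,R,k$ (also $t$ in Case (ii)).
>
> 1. Let $\mathcal L$ consist of $m=\lceil16\alpha^{-1}\ln(100\ell)\rceil$ copies of $0$. Set $r=R$.
> 2. While $r\ge r_{\min}$: replace $\mathcal L$ by the outputs of $m$ independent runs of **Refine**$(\mathcal L,r)$, and then halve $r$.
> 3. Return $\lceil12/\alpha\rceil$ independent uniform members of $\mathcal L$.

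*Proof of Theorems 1.3 and 1.4.* The initial multiset is $R$-good. Suppose that $\mathcal L$ is $r$-good at the start of an iteration. Conditionally on $\mathcal L$, the $m$ runs are independent, and each lands within $r/2$ of $\beta^*$ with probability at least $\alpha/2$. By the Chernoff bound, the new multiset fails to be $(r/2)$-good with probability at most $e^{-\alpha m/16}\le1/(100\ell)$.

Since $r_{\min}\ge6\sigma/\sqrt n$, there are at most $\ell$ iterations. So the final multiset is $r_{\min}$-good with probability at least $0.99$. In that event, Step 3 returns a vector within $r_{\min}=O(H^3\sigma/\sqrt n)$ of $\beta^*$, except with probability $0.05$. Substituting the two values of $H$ gives the two error bounds.

The algorithm holds two multisets of $m$ vectors, $O(1)$ batches, and the workspace of **Direction**. In Case (i), that workspace is $O(k^2d)=O(dn)$ words, and in Case (ii) it is $O(ktd)$ words. There are at most $m\ell$ runs of **Refine**, so the time bounds follow from Propositions 3.2 and 3.6. The number of batches read is at most the running time. ∎

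## Appendix

**Organization.** Appendix A constructs the filter, and Appendix B gives its two applications. Appendix C analyzes clean blocks. Appendix D treats Gaussian mean estimation.

## A The Recomputable Filter and its Analysis

We need one trace inequality.

**Fact A.1 ([JLT20]).** If $0\preceq\rho\preceq S$ and $j\in\mathbb Z_+$, then $\mathrm{tr}(\rho^{j+1})\le\mathrm{tr}(S^j\rho)$.

*Proof.* Let $v$ be a unit eigenvector of $\rho$ with eigenvalue $\lambda$. Jensen's inequality gives $v^\top S^jv\ge(v^\top Sv)^j\ge\lambda^j$. Multiply by $\lambda$ and sum over an eigenbasis of $\rho$. ∎

*Proof of Lemma 3.3.* All expectations are over $P$.

**Construction.** Start with $w_0\equiv1$ and $A_0=I/D$. In round $j=0,\dots,t-1$, we have a weight function $w_j$ and a matrix $A_j\succeq0$ of trace one. Define
$$a_j(x)=\Phi(x)^\top A_j\Phi(x),\qquad g_j(\eta)=\mathbf E\Big[\frac{w_ja_j}{1+\eta a_j}\Big].$$
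The integrand lies in $[0,1/\eta]$, and $g_j(2\eta)\ge g_j(\eta)/2$.

For $\eta=2^i/(2t\kappa)$ with $i=0,1,\dots$, estimate $g_j(\eta)$ to within $\pm\kappa$. Let $\eta_j$ be the first value whose estimate is at most $5\kappa$, and store it. The search stops at the latest when $\eta\ge1/(4\kappa)$. With $\mathrm{poly}(2t)$ items per estimate, the estimates of all rounds are accurate except with probability $0.01$. In that event,
$$g_j(\eta_j)\le6\kappa,\qquad\text{and either }\ \eta_j=\frac1{2t\kappa}\ \text{ or }\ g_j(\eta_j)\ge2\kappa.\tag{2}$$

Now set
$$w_{j+1}=\frac{w_j}{1+\eta_ja_j},\qquad\rho_{j+1}=\mathbf E[w_{j+1}\Phi\Phi^\top].$$
For every $j\ge1$, we have $w_j\|\Phi\|^2\le Dw_1a_0\le D/\eta_0\le2t\kappa D$. So the entries of $\rho_j$ are expectations of bounded functions.

For $j\ge1$, we obtain $A_j$ from $\rho_j$ as follows. Round the entries of $\rho_j$ using Fact 2.3, with $\epsilon=1/(4tD)$, $\gamma=1/(20t)$ and a new stored shift. Add $I/(2t)$, and call the result $S_j$. The rounding error is symmetric and has operator norm at most $1/(4t)$, so
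$$\rho_j+I/(4t)\preceq S_j\preceq\rho_j+I/t.$$
Put $A_j=S_j^j/\mathrm{tr}(S_j^j)$. Finally, define
$$w=w_t,\qquad A=\kappa\sum_{j<t}\eta_jA_j.$$
The bound on $w_j\|\Phi\|^2$ above is (c).

**Proof of (a) and the trace bound.** We have $w_j-w_{j+1}=\eta_ja_jw_{j+1}\le\eta_ja_j$. Summing over $j$ gives (a).

Taking expectations in the same identity and summing gives $\sum_j\eta_jg_j(\eta_j)=1-\mathbf E[w]\le1$. So the rounds with $g_j(\eta_j)\ge2\kappa$ contribute at most $1/(2\kappa)$ to $\sum_j\eta_j$. By (2), the remaining rounds also contribute at most $1/(2\kappa)$. Hence $\mathrm{tr}A\le1$.

**Proof of (b).** Let $m_j=(\mathrm{tr}(\rho_j^j)/D)^{1/j}$. Then $m_1=g_0(\eta_0)\le6\kappa$. For $j\ge1$ we have $\rho_{j+1}\preceq\rho_j\preceq S_j$, so Fact A.1 gives
$$\mathrm{tr}(\rho_{j+1}^{j+1})\le\mathrm{tr}(S_j^j\rho_{j+1})=g_j(\eta_j)\,\mathrm{tr}(S_j^j)\le6\kappa D\,(m_j+1/t)^j.$$
The last step uses $S_j\preceq\rho_j+I/t$ and Minkowski's inequality for the eigenvalues. It follows that $m_{j+1}\le\max\{6\kappa,\,m_j+1/t\}$, and so $m_t\le7\kappa$. The top eigenvalue of $\rho_t$ is at most $D^{1/t}m_t$, which proves (b).

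**Time and memory.** Suppose that $w_j$ is recomputable in time $\tau_j$.

- An entry of $S_j$ takes $\mathrm{poly}(2t\kappa D)$ evaluations of $w_j$, on one new item at a time.
- An entry of $S_j^j$ is computed depth-first from the identity $S^j=S^{\lceil j/2\rceil}S^{\lfloor j/2\rfloor}$. This reads at most $(2D)^{\lceil\log_2j\rceil}$ entries of $S_j$ and uses $O(\log2t)$ words.
- An entry of $A_j$ takes $D+1$ entries of $S_j^j$.
- The value $w_{j+1}(x)$ takes $D^2$ entries of $A_j$ and the value $w_j(x)$.

For $j=0$ the matrix $A_0$ is explicit, and only the last step is needed. By Fact 2.2,
$$\tau_{j+1}\le(2\kappa D)^{O(\log2t)}\tau_j.$$
Each level adds $O(1)$ items and $O(\log2t)$ words to the memory. The stated bounds follow, and they also cover the search for $\eta_j$. We allow probability $0.01$ for simulation errors during that search. Preprocessing then fails with probability at most $0.01+0.05+0.01<0.1$.

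For the alternative bounds, compute each $S_j$ once and store $A_j$. Evaluating $w_j$ then needs no new items. ∎

## B Directions and Subspaces from the Filter

Both proofs use the following consequence of Chebyshev's inequality. Let $v$ be a unit vector with $\langle v,\nu\rangle\ge a\ge h$, and let $\mathcal E$ be the event that $\langle z_j,v\rangle\ge a/2$ for all $j\in[k]$. Then
$$G^{\otimes k}(\mathcal E)\ge1-4k/a^2\ge3/4.\tag{3}$$

*Proof of Lemma 3.4.* Apply Lemma 3.3 with $\Phi=z_1\otimes\cdots\otimes z_k$, $D=d^k$ and $\kappa=8\cdot2^k$. Assume that preprocessing succeeds.

**Clean items have large scores.** We claim that
$$G^{\otimes k}\big(\Phi^\top A\Phi>\kappa/2\big)\ge1/2.\tag{4}$$
Suppose not. Use (3) with $v=\nu/\|\nu\|$ and $a=10hd^{1/(2t)}$. By Lemma 3.3(a), with probability at least $1/4$ a clean item satisfies both $\mathcal E$ and $w\ge1/2$. Hence
$$\mathbf E_P\big[w\langle\Phi,v^{\otimes k}\rangle^2\big]\ge\frac\alpha8\Big(\frac{a^2}4\Big)^k\ge\frac{900^k}8\,d^{k/t}>56\cdot2^kd^{k/t}=7\kappa D^{1/t}.$$
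This contradicts Lemma 3.3(b).

**Reduction to one tensor factor.** For $i\in[k]$, define a $d\times d$ matrix $M_i\succeq0$, depending only on $z_1,\dots,z_{i-1}$, by
$$\langle M_i,B\rangle=\big\langle A,\ z_1z_1^\top\otimes\cdots\otimes z_{i-1}z_{i-1}^\top\otimes B\otimes I^{\otimes(k-i)}\big\rangle\quad\text{for all }B.$$
Let $Y_0=\mathrm{tr}A\le1$ and $Y_i=z_i^\top M_iz_i$. Then $\mathrm{tr}M_i=Y_{i-1}$ and $Y_k=\Phi^\top A\Phi$. Since $\mathbf E_G[zz^\top]\preceq I+\nu\nu^\top$, a clean item satisfies
$$\mathbf E[Y_i\mid z_1,\dots,z_{i-1}]\le Y_{i-1}+\nu^\top M_i\nu.$$

Let $\mathcal B_i$ be the event that $\nu^\top M_l\nu\le\mathrm{tr}M_l$ for all $l\le i$. It is determined by $z_1,\dots,z_{i-1}$. Therefore
$$\mathbf E[Y_i\mathbf 1_{\mathcal B_i}]\le2\,\mathbf E[Y_{i-1}\mathbf 1_{\mathcal B_{i-1}}],\qquad\text{and so}\qquad\mathbf E[Y_k\mathbf 1_{\mathcal B_k}]\le2^k.$$
By Markov's inequality, $\mathcal B_k\cap\{Y_k>\kappa/2\}$ has probability at most $1/4$. Together with (4), this shows that $\mathcal B_k$ fails with probability at least $1/4$.

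The algorithm stores one new item, picks $i\in[k]$ uniformly, and sets $M=M_i/\mathrm{tr}M_i$. With probability at least $\alpha/(4k)$, the matrix $M$ is well defined, has trace one, and satisfies $\nu^\top M\nu>1$. An entry of $M$ is computed from the stored item and $O(D^2)$ entries of $A$.

**Extracting a vector.** On $[0,1]$ we have $\sqrt x=1-\sum_{l\ge1}c_l(1-x)^l$, where $c_l\ge0$ and
$$\sum_{l>d}c_l=\binom{2d}d4^{-d}\le d^{-1/2}.$$
Let $p$ be the truncation of this series at degree $d$. Then $\sqrt x\le p(x)\le\sqrt x+d^{-1/2}$ on $[0,1]$. Hence $p(M)^2\succeq M$ and $\mathrm{tr}(p(M)^2)\le4$.

Draw $g\sim\mathcal N(0,I)$ and compute $\tilde u=p(M)g$ by Horner's rule. This takes $d$ matrix-vector products and $O(d)$ words. The variable $\langle\tilde u,\nu\rangle$ is a centered Gaussian of variance at least one, so it exceeds $1$ with probability at least $0.158$. By Markov's inequality, $\|\tilde u\|>8$ with probability at most $1/16$. So $u=\tilde u/\|\tilde u\|$ satisfies $\langle u,\nu\rangle\ge1/8$ with probability at least $0.09$.

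We simulate access to $A$ by Fact 2.2 with $\gamma=0.1$. The overall success probability is at least $0.9^2\cdot0.09\cdot\alpha/(4k)\ge\alpha/(100k)$. The resource bounds are those of Lemma 3.3, with items of $kd$ words. ∎

*Proof of Lemma 3.5.* Let $\phi(z)=(1,\,zz^\top-I)\in\mathbb R^{1+d^2}$ and $\Phi=\phi(z_1)\otimes\cdots\otimes\phi(z_k)$. Its dimension satisfies $D\le d^{3k}$. Regularity gives $\mathbf E_G[\phi\phi^\top]\preceq2LI$. By independence of the views,
$$\mathbf E_{G^{\otimes k}}[\Phi\Phi^\top]\preceq(2L)^kI.$$

Apply Lemma 3.3 with $\kappa=4(2L)^k$ and $t=24k$, and let $T=\mathbf E_P[w\Phi]$. Note that $16\kappa\le d_*^{1/8}<d^{1/8}$. Part (a) gives the first bound below. Part (b) and the Cauchy–Schwarz inequality give the second:
$$\mathbf E_{G^{\otimes k}}[1-w]\le1/4,\qquad\|T\|^2\le7\kappa d^{1/8}.\tag{5}$$

**Flattening the mean.** The coordinates of $T$ are indexed by $k$-tuples over $\{0\}\cup[d]^2$. The all-zero coordinate is $\mathbf E_P[w]\le1$. Arrange the other coordinates in a matrix $F$ with $d$ rows, as follows. If the first nonzero symbol of a tuple is $(i,i')$, its row is $i$, and its column records the rest of the tuple.

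For a unit vector $v$, let $\psi=(1,vv^\top)$. Then $\langle\phi(z),\psi\rangle=\langle z,v\rangle^2$ and $\|\psi\|^2=2$. The same arrangement turns $\psi^{\otimes k}$ into a rank-one matrix $v\omega^\top$ with $\|\omega\|^2=2^k-1$. Therefore
$$\mathbf E_P\Big[w\prod_{j=1}^k\langle z_j,v\rangle^2\Big]=\langle T,\psi^{\otimes k}\rangle\le1+\|F^\top v\|\sqrt{2^k-1}.\tag{6}$$

Suppose that $\langle v,\nu\rangle\ge h$. Then (3) with $a=h$, together with (5), gives $\mathbf E_{G^{\otimes k}}[w\mathbf 1_{\mathcal E}]\ge1/2$. Outliers contribute a nonnegative amount to the left side of (6). So that side is at least $\frac\alpha2(h^2/4)^k\ge9^k/2$. If $\|F^\top v\|\le2$, the right side is at most $1+2^k<9^k/2$, which is impossible. We conclude that, for unit vectors $v$,
$$\|F^\top v\|\le2\quad\Longrightarrow\quad\langle v,\nu\rangle<h.\tag{7}$$

By Lemma 3.3(c), the coordinates of $w\Phi$ are bounded by $\sqrt{2t\kappa D}$. So Fact 2.3, with $\epsilon=1/D$ and $\gamma=0.1$, gives a recomputable matrix $\tilde F$ with $\|\tilde F-F\|_F\le1$. The $d\times d$ matrix $M=\tilde F\tilde F^\top$ is then recomputable, and
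$$\mathrm{tr}M\le2\|T\|^2+2\le16\kappa d^{1/8}\le d^{1/4}.$$

**Choosing the subspace.** We select columns of $M$ by pivoted Cholesky decomposition. For $\mathcal S\subseteq[d]$ with $M_{\mathcal S,\mathcal S}$ invertible, consider the Schur complement
$$Z=M-M_{\cdot,\mathcal S}\,M_{\mathcal S,\mathcal S}^{-1}\,M_{\mathcal S,\cdot}\succeq0.$$
Start with $\mathcal S=\emptyset$. While $\|Z\|_F>1$, we have
$$\sum_i\|Ze_i\|^2>1\ge d^{-1/4}\sum_iZ_{ii}.$$
So some index $i$ has $\|Ze_i\|^2>d^{-1/4}Z_{ii}$. Since $Z\succeq0$, this forces $Z_{ii}>0$.

Add $i$ to $\mathcal S$. The matrix $M_{\mathcal S,\mathcal S}$ stays invertible, and $Z$ becomes $Z-Ze_ie_i^\top Z/Z_{ii}$. Its trace drops by more than $d^{-1/4}$. So the process stops with $|\mathcal S|\le\sqrt d$.

Let $U$ be the span of the selected columns. Every unit vector $v\perp U$ satisfies
$$\|\tilde F^\top v\|^2=v^\top Mv=v^\top Zv\le1,$$
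and hence $\|F^\top v\|\le2$. By (7), the component of $\nu$ orthogonal to $U$ has norm at most $h$. Any $W$ whose rows form an orthonormal basis of $U$ therefore satisfies $\|W\nu\|\ge\|\nu\|-h$.

**Time and memory.** We store $\mathcal S$ and $M_{\mathcal S,\mathcal S}^{-1}$, and compute entries of $Z$ on demand. At the end, we compute the Gram matrix of the selected columns. Its Cholesky factorization gives an $|\mathcal S|\times|\mathcal S|$ matrix $Q$ such that $W=QM_{\mathcal S,\cdot}$ has orthonormal rows. We store $Q$.

These objects take $O(|\mathcal S|^2)=O(d)$ words, and they make $W$ recomputable. We read $\mathrm{poly}(d)$ entries of $M$, simulated by Fact 2.2 with $\gamma=0.1$. The filter dominates the cost, with time $d^{O(k^2\log2k)}$ and $O(k^2d)$ words. The filter, the rounding and the simulation each fail with probability at most $0.1$. ∎

## C Properties of Clean Blocks

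*Proof of Lemma 3.7.* Let $e=\beta^*-c$.

**Part (a).** Let $c_0=\sqrt{2/\pi}$ and $s=c_0r\sqrt b/(4H)$. Since $r\ge r_{\min}$, we have $s\ge\sigma$. Given a block $(X_i,y_i)_{i\le b}$, draw independent $g_i\sim\mathcal N(0,s^2-\sigma^2)$ and define its view $z$ by
$$\zeta_i=\mathrm{sign}\big(y_i-\langle c,X_i\rangle+g_i\big)X_i,\qquad z=\frac1{\sqrt b}\sum_{i=1}^b\zeta_i,$$
where $\mathrm{sign}(0)=1$.

The purpose of the sign is that $\zeta_i\zeta_i^\top=X_iX_i^\top$. For a clean block, the $\zeta_i$ are therefore i.i.d. with second moment $I$, and $z$ has covariance at most $I$.

Let $f(x)=c_0\int_0^x\exp(-u^2/2)\,du$. The conditional mean of the sign given $X_i$ is $f(\langle e,X_i\rangle/s)$, so
$$\nu=\sqrt b\,\mathbf E\big[f(\langle e,X\rangle/s)X\big].$$
We have $|f(x)-c_0x|\le c_0|x|^3/6$. The linear term contributes $c_0\sqrt b\,e/s=4He/r$ to $\nu$. For a unit vector $u$, Hölder's inequality gives $\mathbf E\big[|\langle e,X\rangle|^3|\langle u,X\rangle|\big]\le K\|e\|^3$. Using $\|e\|\le5r$ and $r^2/s^2=8\pi H^2/b$, we obtain
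$$\Big\|\nu-\frac{4He}r\Big\|\le\frac{4H}r\cdot\frac{K\|e\|^3}{6s^2}\le\frac{2100KH^3}b\le\frac1{32}.$$
This proves (1). It also shows that $\|\nu\|\le21H$.

For regularity, it suffices to consider symmetric $B$. Write
$$\langle zz^\top-I,B\rangle=\frac1b\sum_i\big(X_i^\top BX_i-\mathrm{tr}B\big)+\frac1b\sum_{i\ne j}\zeta_i^\top B\zeta_j.$$
By Item 3, the first term has second moment at most $(K/b)\|B\|_F^2\le\|B\|_F^2$.

Expand the square of the second term, and let $\bar\zeta=\mathbf E[\zeta_i]=\nu/\sqrt b$. There are three kinds of products.

- At most $2b^2$ products share both indices. Each has mean $\|B\|_F^2$.
- At most $4b^3$ products share one index. Each has mean $\|B\bar\zeta\|^2$.
- At most $b^4$ products share no index. Each has mean $(\bar\zeta^\top B\bar\zeta)^2$.

So the second term has second moment at most
$$(2+4\|\nu\|^2+\|\nu\|^4)\|B\|_F^2\le(2+\|\nu\|^2)^2\|B\|_F^2.$$
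By the triangle inequality, the $L_2$ norm of the whole expression is at most $(3+\|\nu\|^2)\|B\|_F\le444H^2\|B\|_F$.

**Part (b).** Let $e'=\beta^*-c'$, so that $\|e\|\le\|e'\|/3$. On one clean sample, the loss at $c'$ minus the loss at $c$ equals
$$\langle e',X\rangle^2-\langle e,X\rangle^2+2\xi\langle e'-e,X\rangle.$$
Its mean is at least $\frac89\|e'\|^2$, and its second moment is at most $2K\|e'\|^4+8\sigma^2\|e'\|^2$. By Chebyshev's inequality, the block average is nonpositive with probability at most
$$\frac{81}{64}\Big(\frac{2K}b+\frac{8\sigma^2}{9r^2b}\Big)\le\frac14.$$
Here we used $b\ge10^5K$ and $r^2b\ge36\sigma^2$. ∎

## D Application to Gaussian Mean Estimation

*Proof of Corollary 1.5.* Take $H$ and $J$ as in Case (i). Let $\mu$ play the role of $\beta^*$, and set $r_{\min}=4H\sqrt J$. The proofs in Sections 3.2 and 3.3 need only that a clean stream element splits into $J$ i.i.d. blocks satisfying Lemma 3.7. We construct such blocks by Gaussian cloning (cf. [BBH18]).

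Given a sample $x$, draw independent $g_1,\dots,g_J\sim\mathcal N(0,I)$ with average $\bar g$. Define the blocks
$$x_i=x+\sqrt J\,(g_i-\bar g).$$
If $x\sim\mathcal N(\mu,I)$, these vectors are jointly Gaussian with zero cross-covariances. So they are i.i.d. with law $\mathcal N(\mu,JI)$.

For part (a), define the view of $x_i$ at $(c,r)$ to be $(4H/r)(x_i-c)$ plus independent noise $\mathcal N(0,(1-16H^2J/r^2)I)$. For a clean block, its law is $\mathcal N(\nu,I)$ with $\nu=4H(\mu-c)/r$. For symmetric $B$,
$$\mathbf E\big[\langle zz^\top-I,B\rangle^2\big]=2\|B\|_F^2+4\|B\nu\|^2+(\nu^\top B\nu)^2.$$
This gives the required regularity when $\|\mu-c\|\le5r$.

For part (b), let the loss of $x_i$ at $c$ be $\|x_i-c\|^2$, and let $e'=\mu-c'$. The loss difference has mean at least $\frac89\|e'\|^2$ and variance at most $8J\|e'\|^2$. By Chebyshev's inequality, it is nonpositive with probability at most $9J/(8r^2)\le1/4$.

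Algorithm 1 therefore reaches error $r_{\min}=O(H^{5/2})=O(k^3\alpha^{-3/k})$ in at most $\ell$ iterations. The blocks of one sample occupy $dJ=O(dk^3\alpha^{-3/k})$ words, which is $O(dk^3/\alpha)$ for $k\ge3$. The rest of the resource analysis is unchanged. ∎
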